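\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\E}{\mathbb{E}}

\title{An Orthogonalization-Free Proof of the Spectral Guarantee \\ for Entropy-based Novelty Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kernel-based Entropic Novelty (KEN) score compares a generative model with a reference distribution through the positive eigenvalues of a difference of kernel covariance operators. Its interpretation rests on a theorem of Zhang, Li, and Farnia: for mixtures with concentrated, well-separated modes, these eigenvalues approximate the excess frequencies of the modes. In this work, we give a short, self-contained proof of that theorem. The original argument is built on a recursive orthogonalization of the modes' feature vectors. We replace this construction and all of its error estimates with the expansion of one square and the comparison of a Gram matrix with its diagonal. The same calculation covers one and two mixtures, and it lowers the coefficient of the mode-overlap error from $16(1+\eta)$ to $4$, where $\eta$ is the novelty threshold.
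\end{abstract}

\section{Introduction}

Generative models trained on the same data can differ considerably in how often they produce a given type of sample. Spectral scores such as Vendi \cite{vendi} and RKE \cite{rke} measure the variety of one model's output. To compare two models, Zhang, Li, and Farnia \cite{ken} introduced the KEN score, an entropy of the positive eigenvalues of $\Lambda=C_\X-\eta C_\Y$. Here $C_\X$ and $C_\Y$ are the kernel covariance operators of the test and reference data.

The main theorem behind this score is \cite[Theorem~2]{ken}. If the $i$th mode has frequency $\omega_i$ in the test model and $\gamma_i$ in the reference model, the theorem bounds the $\ell_2$ distance between the positive eigenvalues of $\Lambda$ and the excess frequencies $\max\{\omega_i-\eta\gamma_i,0\}$. Moving each sample to the center of its mode turns $\Lambda$ into a signed sum of rank-one projections. The difficulty is that these projections are not mutually orthogonal, so their coefficients are not the eigenvalues of the sum. The argument in \cite{ken} therefore constructs new vectors by a Gram--Schmidt-type recursion, bounds the resulting change in the operator, estimates the lengths of the new vectors, and corrects the eigenvalues for those lengths.

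In this work, we show that none of these four steps is needed. We group the projections by the sign of their coefficients, writing the signed sum as $A-B$ with $A$ and $B$ positive semi-definite (PSD). Expanding a square shows that the positive part $\Lambda_+$ of $\Lambda$ satisfies
\begin{equation*}
\Vert \Lambda_+-A\Vert_F^2\;\le\;\Vert\Lambda-(A-B)\Vert_F^2+2\langle A,B\rangle .
\end{equation*}
The non-zero eigenvalues of $A$ are those of a symmetric Gram matrix whose diagonal entries are exactly the excess frequencies. Both $\langle A,B\rangle$ and the off-diagonal entries of that matrix are explicit in the kernel values, so nothing further has to be estimated. Our contributions are:
\begin{itemize}[leftmargin=*]
\item Proving the one-mixture and two-mixture guarantees of \cite{ken} by a single short calculation, under the original assumptions,
\item Removing the orthogonalization step, which also has a gap as printed (Appendix~\ref{app:gs}),
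\item Obtaining a smaller overlap error, in a bound that covers all positive eigenvalues.
\end{itemize}

\section{Related Work}

\textbf{Spectral evaluation of generative models.} The closest work is \cite{ken}, and we know of no other proof of its two-mixture bound. We keep the first step of that proof, which uses Jensen's inequality to replace samples by mode centers, as well as its use of the Hoffman--Wielandt inequality. Later work makes the method scalable through random Fourier features \cite{finc}, citing \cite{ken} for the mixture interpretation, and extends it to prompt-guided models \cite{promptsplit}. Mixture models also underlie the analysis of the diversity scores in \cite{rke,condvendi}.

\noindent\textbf{Spectra of kernel operators.} Shi, Belkin, and Yu \cite{shi} relate the kernel spectrum of one mixture to the spectra of its components. Passing from a covariance operator to a Gram matrix is the standard device of kernel PCA \cite{kpca}. It is used in \cite[Theorems~3 and~4]{ken} to compute the score from samples, whereas we apply it to the mode centers. The use of the Hoffman--Wielandt inequality \cite{hw} for kernel spectra is also standard; see \cite{kg}.

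\noindent\textbf{Projection onto the PSD cone.} The splitting $\Lambda=\Lambda_+-\Lambda_-$ is an instance of Moreau's decomposition \cite{moreau}. The square we expand is the one in the classical proof that $\Lambda\mapsto\Lambda_+$ is non-expansive. There one has $\langle A,B\rangle=0$, and here we retain this term. Goulart, Nakatsukasa, and Rontsis \cite{gnr} use non-expansiveness to bound the error of approximate PSD projections without assuming a spectral gap. Thus the tools are classical, and our contribution is the observation that together they make orthogonalization unnecessary.

\section{Preliminaries}

\subsection{Test and Reference Mixture Models}\label{sec:models}

Let $\X\sim\sum_{i=1}^k\omega_iP_i$ and $\Y\sim\sum_{i=1}^k\gamma_iQ_i$ be random vectors in $\mathbb{R}^d$, where $(\omega_i)$ and $(\gamma_i)$ are probability vectors that may have zero entries. The components $P_i$ and $Q_i$ have means $\bmu_i$ and $\bmu_i'=\bmu_i+\bdelta_i$, and satisfy
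\begin{equation*}
\E_{\X\sim P_i}\Vert\X-\bmu_i\Vert_2^2\le\sigma_i^2,\qquad
\E_{\Y\sim Q_i}\Vert\Y-\bmu_i'\Vert_2^2\le\sigma_i^2 .
\end{equation*}

\subsection{Kernel Covariance Operators and Their Spectra}

Fix a bandwidth $\sigma>0$. Let $\phi$ be a feature map of the Gaussian kernel into a real separable Hilbert space $\mathcal{H}$, so that $\langle\phi(\x),\phi(\y)\rangle=\exp(-\Vert\x-\y\Vert_2^2/(2\sigma^2))$. For self-adjoint trace-class operators we write $\langle S,T\rangle=\mathrm{Tr}(ST)$ and $\Vert S\Vert_F^2=\langle S,S\rangle$. The rank-one projections $\Pi(\x)=\phi(\x)\phi(\x)^\top$ satisfy
\begin{equation}\label{eq:kernel}
\bigl\langle\Pi(\x),\Pi(\y)\bigr\rangle=e^{-\Vert\x-\y\Vert_2^2/\sigma^2},\qquad
\bigl\Vert\Pi(\x)-\Pi(\y)\bigr\Vert_F^2=2-2e^{-\Vert\x-\y\Vert_2^2/\sigma^2}\le\frac{2\Vert\x-\y\Vert_2^2}{\sigma^2}.
\end{equation}
The kernel covariance operators $C_\X=\E[\Pi(\X)]$ and $C_\Y=\E[\Pi(\Y)]$ are PSD and have unit trace.

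By the spectral theorem, a self-adjoint trace-class operator splits into its positive and negative parts as $\Lambda=\Lambda_+-\Lambda_-$, where $\Lambda_\pm$ are PSD and $\langle\Lambda_+,\Lambda_-\rangle=0$. For PSD operators, $\langle S,T\rangle=\mathrm{Tr}(S^{1/2}TS^{1/2})\ge0$.

For a PSD trace-class operator or matrix $S$, let $\blam(S)$ list its positive eigenvalues in non-increasing order, with multiplicity. Finite lists and vectors are always padded with zeros to infinite sequences. For a linear map $W:\mathbb{R}^k\to\mathcal{H}$ we have $\blam(WW^\top)=\blam(W^\top W)$, since for $t>0$ the maps $W$ and $t^{-1}W^\top$ are mutually inverse between the two $t$-eigenspaces. We also use the PSD case of the Hoffman--Wielandt inequality \cite{hw}. Its standard proof is included in the Appendix because $\mathcal{H}$ is infinite-dimensional.

\begin{proposition}\label{prop:hw}
Any two PSD trace-class operators $S,T$ on the same Hilbert space satisfy $\Vert\blam(S)-\blam(T)\Vert_2\le\Vert S-T\Vert_F$.
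\end{proposition}

\section{A Positive-Part Approach to Novelty Guarantees for Mixture Models}

We state the guarantee first for one mixture and then for a test and a reference mixture. The proofs are given in the Appendix. Below, $\sum_{j<i}$ runs over all pairs $1\le j<i\le k$.

\begin{theorem}\label{thm:one}
Let $\X$ be as in Section~\ref{sec:models}, with modes indexed so that $\omega_1\ge\cdots\ge\omega_k$, and let $\boldsymbol{\omega}=(\omega_1,\ldots,\omega_k)$. Then
\begin{equation*}
\bigl\Vert\blam(C_\X)-\boldsymbol{\omega}\bigr\Vert_2^2\;\le\;4\sum_{i=1}^k\omega_i\frac{\sigma_i^2}{\sigma^2}+4\sum_{j<i}\omega_j\,\omega_i\exp\Bigl(-\frac{\Vert\bmu_i-\bmu_j\Vert_2^2}{\sigma^2}\Bigr).
\end{equation*}
\end{theorem}

The first term measures the spread within modes, and the second measures the overlap between them. Since $4\omega_j\le16$, this bound implies \cite[Theorem~1]{ken}. For two mixtures, we measure spread and overlap by
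\begin{equation*}
\epsilon_\X=\Bigl(\sum_{i=1}^k\omega_i\frac{\sigma_i^2+\Vert\bdelta_i\Vert_2^2}{\sigma^2}\Bigr)^{1/2},\qquad
\epsilon_\Y=\Bigl(\sum_{i=1}^k\gamma_i\frac{\sigma_i^2}{\sigma^2}\Bigr)^{1/2},\qquad
g_{ij}=\exp\Bigl(-\frac{\Vert\bmu_i'-\bmu_j'\Vert_2^2}{\sigma^2}\Bigr).
\end{equation*}

\begin{theorem}\label{thm:two}
Let $\X,\Y$ be as in Section~\ref{sec:models}, let $\eta\ge0$, and set $\Lambda=C_\X-\eta C_\Y$. Index the modes so that $\omega_i-\eta\gamma_i$ is non-increasing in $i$, and let $\ba=(a_1,\ldots,a_k)$ with $a_i=\max\{\omega_i-\eta\gamma_i,0\}$. Then
\begin{equation}\label{eq:main}
\bigl\Vert\blam(\Lambda_+)-\ba\bigr\Vert_2^2\;\le\;4(\epsilon_\X+\eta\epsilon_\Y)^2+4\sum_{j<i}a_j\,\vert\omega_i-\eta\gamma_i\vert\,g_{ij}.
\end{equation}
\end{theorem}

To recover the original statement, note that the entries $\lambda_1\ge\lambda_2\ge\cdots$ of $\blam(\Lambda_+)$ are the positive eigenvalues of $\Lambda$, padded with zeros. Keep only the first $k$ terms on the left of \eqref{eq:main}. On the right, use $(\epsilon_\X+\eta\epsilon_\Y)^2\le2\epsilon_\X^2+2\eta^2\epsilon_\Y^2$, $a_j\le1$, and $\vert\omega_i-\eta\gamma_i\vert\le\omega_i+\eta\gamma_i$. This gives
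\begin{equation*}
\sum_{i=1}^k\bigl(\lambda_i-\max\{\omega_i-\eta\gamma_i,0\}\bigr)^2
\;\le\;8\sum_{i=1}^k\frac{\omega_i\Vert\bdelta_i\Vert_2^2+(\omega_i+\eta^2\gamma_i)\sigma_i^2}{\sigma^2}
+4\sum_{j<i}(\omega_i+\eta\gamma_i)\,g_{ij},
\end{equation*}
which is \cite[Theorem~2]{ken} with the coefficient $16(1+\eta)$ of the last sum replaced by $4$.

\section{Conclusion}

We gave a short proof that the positive spectrum used by the KEN score approximates the excess mode frequencies. Once the modes are grouped by sign, overlaps between the two groups enter through one inner product, and overlaps within the positive group enter as off-diagonal entries of a Gram matrix. Overlaps within the negative group do not enter at all, and no approximate eigenvectors have to be constructed.

\section{Limitations}

Like the original theorem, our result concerns population eigenvalues in the $\ell_2$ norm. It does not address sampling error, and by itself it does not bound the error in the entropy, to which many small eigenvalues can contribute. We do not claim that the constants are optimal.

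\appendix
\section{Appendix}
\subsection{Proofs}

\subsubsection{Proof of Proposition~\ref{prop:hw}}

Write $\blam(S)=(s_p)$ and $\blam(T)=(t_q)$. Summation by parts in the spectral decompositions gives $S=\sum_p(s_p-s_{p+1})E_p$ and $T=\sum_q(t_q-t_{q+1})F_q$. Here $E_p$ and $F_q$ are the orthogonal projections onto the spans of the top $p$ eigenvectors of $S$ and the top $q$ eigenvectors of $T$, and terms with coefficient zero are omitted. The coefficients are non-negative and $\langle E_p,F_q\rangle\le\min\{p,q\}$, so
\begin{equation*}
\langle S,T\rangle\;\le\;\sum_{p,q}(s_p-s_{p+1})(t_q-t_{q+1})\min\{p,q\}\;=\;\sum_i s_it_i .
\end{equation*}
Hence $\Vert S-T\Vert_F^2=\sum_is_i^2+\sum_it_i^2-2\langle S,T\rangle\ge\sum_i(s_i-t_i)^2$. \qed

\subsubsection{Proof of Theorems~\ref{thm:one} and~\ref{thm:two}}

Theorem~\ref{thm:one} is the case $\eta=0$, $Q_i=P_i$ of Theorem~\ref{thm:two}, so we prove the latter. Set $b_i=\max\{\eta\gamma_i-\omega_i,0\}$, so that $a_i-b_i=\omega_i-\eta\gamma_i$, and define the PSD operators
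\begin{equation*}
A=\sum_{i=1}^k a_i\,\Pi(\bmu_i'),\qquad B=\sum_{i=1}^k b_i\,\Pi(\bmu_i').
\end{equation*}

First, as in \cite{ken}, we move the samples to the centers $\bmu_i'$. If $I$ is the component label of $\X$, then Jensen's inequality and \eqref{eq:kernel} give
\begin{equation*}
\Bigl\Vert C_\X-\sum_{i=1}^k\omega_i\Pi(\bmu_i')\Bigr\Vert_F^2
\;\le\;\E\bigl\Vert\Pi(\X)-\Pi(\bmu_I')\bigr\Vert_F^2
\;\le\;\frac{2}{\sigma^2}\,\E\Vert\X-\bmu_I-\bdelta_I\Vert_2^2\;\le\;2\epsilon_\X^2,
\end{equation*}
where the last step uses $\E[\X-\bmu_I\mid I]=\mathbf{0}$. In the same way, $\Vert C_\Y-\sum_i\gamma_i\Pi(\bmu_i')\Vert_F^2\le2\epsilon_\Y^2$.

Second, we expand a square:
\begin{align}
2(\epsilon_\X+\eta\epsilon_\Y)^2\;&\stackrel{(a)}{\ge}\;\bigl\Vert(\Lambda_+-A)-(\Lambda_--B)\bigr\Vert_F^2\nonumber\\
&\stackrel{(b)}{=}\;\Vert\Lambda_+-A\Vert_F^2+\Vert\Lambda_--B\Vert_F^2+2\langle\Lambda_+,B\rangle+2\langle A,\Lambda_-\rangle-2\langle A,B\rangle\nonumber\\
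&\stackrel{(c)}{\ge}\;\Vert\Lambda_+-A\Vert_F^2-2\sum_{j<i}a_jb_i\,g_{ij}.\label{eq:square}
\end{align}
Step (a) combines the two preceding bounds by the triangle inequality, since the operator inside the norm is $\Lambda-(A-B)$. Step (b) uses $\langle\Lambda_+,\Lambda_-\rangle=0$. Step (c) drops three non-negative terms and evaluates $\langle A,B\rangle$ by \eqref{eq:kernel}; the ordering of the modes ensures that $a_jb_i\neq0$ only if $j<i$.

Third, $A=WW^\top$, where $W$ has columns $\sqrt{a_i}\,\phi(\bmu_i')$. The Gram matrix $W^\top W$ has entries $\sqrt{a_ia_jg_{ij}}$, so its diagonal is the non-increasing vector $\ba$. By Proposition~\ref{prop:hw},
\begin{equation}\label{eq:gram}
\Vert\blam(A)-\ba\Vert_2^2\;\le\;\bigl\Vert W^\top W-\mathrm{diag}(\ba)\bigr\Vert_F^2\;=\;2\sum_{j<i}a_ja_i\,g_{ij}.
\end{equation}
Proposition~\ref{prop:hw} also gives $\Vert\blam(\Lambda_+)-\blam(A)\Vert_2\le\Vert\Lambda_+-A\Vert_F$. Therefore, by \eqref{eq:square} and \eqref{eq:gram},
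\begin{equation*}
\Vert\blam(\Lambda_+)-\ba\Vert_2^2\;\le\;2\Vert\Lambda_+-A\Vert_F^2+2\Vert\blam(A)-\ba\Vert_2^2
\;\le\;4(\epsilon_\X+\eta\epsilon_\Y)^2+4\sum_{j<i}a_j(a_i+b_i)\,g_{ij}.
\end{equation*}
Since $a_i+b_i=\vert\omega_i-\eta\gamma_i\vert$, this is \eqref{eq:main}. \qed

\subsection{Comparison with the Orthogonalization Argument}\label{app:gs}

This subsection is not needed for the proofs. With $\bv_i=\phi(\bmu_i)$, the argument in \cite{ken} defines $\bu_i=\bv_i-\sum_{j=1}^{i-1}\langle\bv_i,\bu_j\rangle\bu_j$. It then relies on the $\bu_i$ being orthogonal and on the estimate
\begin{equation}\label{eq:gs}
\sum_{j=1}^{i-1}\langle\bv_i,\bu_j\rangle^2\;\le\;\sum_{j=1}^{i-1}\langle\bv_i,\bv_j\rangle^2 .
\end{equation}
Both can fail. Take the centers $0,t,-t$ on a line, with $e^{-t^2/(2\sigma^2)}=1/2$. Then $\bu_1=\bv_1$, $\bu_2=\bv_2-\frac12\bv_1$, and
\begin{equation*}
\langle\bv_3,\bv_2\rangle=\frac1{16},\qquad
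\langle\bv_3,\bu_2\rangle=-\frac3{16},\qquad
\langle\bu_3,\bu_2\rangle=\langle\bv_3,\bu_2\rangle\bigl(1-\Vert\bu_2\Vert^2\bigr)=-\frac3{64}.
\end{equation*}
So $\bu_3$ is not orthogonal to $\bu_2$, and \eqref{eq:gs} fails for $i=3$. Normalizing $\bu_2$ restores orthogonality but makes the left side of \eqref{eq:gs} larger still. That route therefore needs an additional argument. The statements in \cite{ken} are nevertheless correct, as Theorems~\ref{thm:one} and~\ref{thm:two} show.

\end{document}
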